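# The Price of Ordering in Formwork Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FORMWORK PAIRING PROBLEM minimizes the number of junctions performed between formworks on a construction site. Its known lower bounds come from a flow relaxation that ignores the order of the formworks on each wall. We determine how much this relaxation can lose. On sites with at most $K$ formwork families, $L\ge2$ formworks per wall and $T$ days, the worst-case ratio between the two optima is $\Theta(\min\{K,\ T\log(1+L/T)/\log L\})$. When a single parameter is bounded, the supremum is exactly $2K-1$, exactly $\lceil T/2\rceil$, or $(1+o(1))L/\log_2L$. We also show that, when the route of every individual formwork is given, the existence of an ordering with no loss can be decided in quadratic time.

**Keywords.** Pairing, Fixed-Charge Multi-Commodity Flow, Worst-Case Analysis, Synchronized Planarity

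## 1. Introduction

A concrete wall is cast inside a row of formworks fastened end to end. On the next day the row can be taken apart and its pieces sent to other walls. Fastening is slow and occupies the crane, so the planner tries to move long chains intact. Benoist [2] formalized this as the FORMWORK PAIRING PROBLEM (FPP) and proved it strongly NP-hard.

He also defined a relaxation $R$(FPP), which pretends that all formworks going from one wall to another travel as a single chain. This relaxation supplies all of his lower bounds and guides his best heuristic. On his 16 instances the remaining gap is at most 9%. With one formwork family the relaxation is exact. In general, he shows that it is NP-hard to decide whether a relaxed solution can be ordered without loss.

We ask how large the loss can be. Call *price of ordering* the supremum $\rho(K,L,T)$ of the ratio between the optima of the FPP and of $R$(FPP), over sites with at most $K$ families, $L\ge2$ formworks per wall and $T$ days. To our knowledge this quantity has not been studied. With logarithms in base 2, we prove that

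$$\rho(K,L,T)=\Theta\left(\min\left\{K,\ \frac{T\log(1+L/T)}{\log L}\right\}\right),\tag{1}$$

where the hidden constants are absolute. For each parameter taken alone we find the exact constant:

$$\rho(K,\infty,\infty)=2K-1,\qquad \rho(\infty,\infty,T)=\left\lceil \frac T2\right\rceil,\qquad \rho(\infty,L,\infty)\sim\frac{L}{\log L}.\tag{2}$$

Between the last two regimes lies an infinite staircase. With unrestricted $K$, the price is asymptotic to $T/2$ for $1\ll T\ll L^{1/2}$, to $T/3$ for $L^{1/2}\ll T\ll L^{2/3}$, to $T/4$ for $L^{2/3}\ll T\ll L^{3/4}$, and so on. All the upper bounds come from explicit procedures that turn any relaxed solution into an FPP solution.

The closest work outside construction concerns block crossings in graph drawing. Fink and Pupyrev [5] obtain worst-case optimal bounds for ordering metro lines by block moves, when the network has a fixed embedding and any two lines share at most one subpath. Van Dijk et al. [4] study block moves in storylines. In both models all lines are distinguishable, whereas formworks of one family are interchangeable. Our logarithmic saving follows the principle of Lupanov [8] and of the Four Russians [1], which is to handle together all objects that behave alike over a short stretch. Our decision procedure uses the algorithm of Bläsius, Fink and Rutter [3] for SYNCHRONIZED PLANARITY, which builds on work of Fulek and Tóth [6].

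Section 2 gives the definitions. Sections 3 and 4 prove the upper bounds, and Section 5 builds sites on which ordering is expensive. Section 6 combines them into (1), (2) and the staircase. Section 7 studies when ordering costs nothing.

## 2. The price of ordering

### 2.1. Data

We use the data of [2]. A *site* has $N$ walls. Wall $w$ is framed on day $d(w)\in[1,T]$ and needs $a_w[k]$ formworks of family $k\in[1,K]$. Its size $|a_w|=\sum_k a_w[k]$ lies between 1 and $L$. The stock of family $k$ is $A[k]=\max_t\sum_{d(w)=t}a_w[k]$, and $n=\sum_kA[k]$ is the total number of formworks.

### 2.2. Routings and orderings

A *routing* gives each formwork a *route*, which is a list of walls with strictly increasing days, so that exactly $a_w[k]$ formworks of family $k$ visit $w$. By the definition of the stock, no route is empty.

There is an *arc* $u\to w$ when $w$ immediately follows $u$ on some route. The formworks making this move form the *bundle* of the arc. If there are $M$ arcs, the *relaxed cost* of the routing is

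$$R=n+M-N.$$

This is the left-hand side of equation (15) in [2]. Integer flows decompose into routes, so the optimum $R^*$ of $R$(FPP) is the least value of $R$ over all routings.

Let $\mathrm{in}(w)$ be the number of arcs entering $w$ plus the number of routes starting at $w$. Define $\mathrm{out}(w)$ symmetrically. Both lie between 1 and $|a_w|$, and

$$\sum_w(\mathrm{in}(w)-1)=\sum_w(\mathrm{out}(w)-1)=R.\tag{3}$$

An *ordering* of a routing arranges the formworks of each wall from left to right. Suppose that $y$ stands immediately to the right of $x$ on wall $w$. This pair is *inherited* if $x$ and $y$ arrive by the same arc $u\to w$ and $y$ stood immediately to the right of $x$ on $u$. Otherwise it is a *junction*. We write $J$ for the number of junctions. The optimum $J^*$ of the FPP is the least value of $J$ over all routings and orderings.

Wall $w$ has at least $\mathrm{in}(w)-1$ junctions, so $J\ge R$. We call an ordering *lossless* if $J=R$. This happens exactly when every bundle is consecutive, and in the same order, at both ends of its arc.

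If $R^*=0$, then every wall has a single formwork and $J^*=0$. We discard these sites and define $\rho(K,L,T)=\sup J^*/R^*$ over the others. A parameter equal to $\infty$ is unrestricted.

### 2.3. Example

Take four formworks $1,2,3,4$ of distinct families. The walls are $\{1,2\}$ and $\{3,4\}$ on day 1, then $\{1,2,3,4\}$ on day 2, then $\{1,3\}$ and $\{2,4\}$ on day 3. Here $R^*=4+4-5=3$. Each of the four pairs must be fastened at some time, so $J^*\ge4$. The order $2,1,3,4$ on day 2 achieves this value.

## 3. Upper bound in the number of families

**Proposition 1.** *Given a routing of relaxed cost $R$, there is a routing with the same flow of each family on each arc that has an ordering with $J\le(2K-1)R$.*

**Proof.** Call a chain *sorted* if its families appear in nondecreasing order. Let $b=b_1\cdots b_K$ and $c=c_1\cdots c_K$ be nonempty sorted chains, where $b_k$ and $c_k$ are the possibly empty blocks of family $k$. Consider the following alternating arrangement, familiar from necklace bisection [7]:

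$$b_1\mid c_1c_2\mid b_2b_3\mid c_3c_4\mid\cdots\tag{4}$$

It is sorted and consists of $K+1$ pieces, taken alternately from $b$ and $c$. Hence two sorted chains can be merged into one sorted chain with at most $K$ fastenings.

Conversely, suppose that a sorted chain must be split into two nonempty sorted chains with prescribed numbers of formworks of each family. Read it in the form (4), cut at the bars, and reassemble the at most $K+1$ pieces into $b$ and $c$. This takes at most $K-1$ fastenings.

Now process the walls chronologically. Wall $w$ receives $\mathrm{in}(w)$ sorted chains, counting each new formwork as a chain. We merge them one at a time. After use, we split the result into $\mathrm{out}(w)$ sorted chains with the contents prescribed by the flow. By (3), the total number of fastenings is at most $KR+(K-1)R$.

Charge each junction $(x,y)$ on a wall $w$ to the last fastening of $x$ to $y$ before $w$ is framed. If they had stood on another wall since that fastening, the pair would be inherited. So each fastening is charged at most once. ■

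## 4. Upper bounds for fixed routes

### 4.1. Preliminaries

In this section the routes are never changed and families play no role. The statements hold for any system of nonempty routes visiting every wall, where $|a_w|$ is the number of routes through $w$.

For a set $S$ of walls, let $n_S$ be the number of routes meeting $S$, and let $M_S$ be the number of arcs with both ends in $S$.

**Proposition 2.** *Every set $S$ of walls satisfies $n_S+M_S-|S|\le R$.*

**Proof.** Assume that $S$ is nonempty. In the undirected graph of arcs, contract $S$ to one node and delete the arcs inside $S$. The result has $N-|S|+1$ nodes and $M-M_S$ edges. It therefore has at least $N-|S|-(M-M_S)$ components besides that of $S$. Each of these contains a whole route avoiding $S$. Thus $n-n_S\ge N-|S|-M+M_S$. ■

Applying this to the walls of each day and summing gives

$$\sum_w(|a_w|-1)\le TR.\tag{5}$$

Our orderings are obtained by cutting each route into *segments*, that is, sublists of consecutive walls. We write $\ell(\sigma)$ for the number of arcs of a segment $\sigma$.

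**Proposition 3.** *Suppose that the routes are cut into $s$ segments in total, and let $\mathcal S$ be the set of distinct segments obtained. Then there is an ordering with*

$$J\le s-N+\sum_{\sigma\in\mathcal S}\ell(\sigma).$$

**Proof.** The *team* of $\sigma$ is the set of formworks having $\sigma$ as one of their segments. Fix an order on each team. The formworks of a wall are partitioned by the teams whose segments contain that wall. Place these teams side by side.

On each of the $\ell(\sigma)$ walls of $\sigma$ after the first, the team arrives as one chain. On the first wall, count each of its members as a separate chain. Over all walls this gives $s+\sum_\sigma\ell(\sigma)$ chains. A wall made of $c$ chains has at most $c-1$ junctions. ■

We will also use a normalization. If an arc $u\to w$ has $\mathrm{out}(u)=\mathrm{in}(w)=1$, then $u$ and $w$ carry the same formworks. Deleting $w$ from the routes decreases both $M$ and $N$ by one, so it preserves $R$. Any ordering of the smaller system extends at no cost, by giving $w$ the order of $u$.

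We may therefore assume that every arc $u\to w$ has $\mathrm{out}(u)\ge2$ or $\mathrm{in}(w)\ge2$. Since $x\le2(x-1)$ for $x\ge2$, equation (3) then gives

$$M\le4R.\tag{6}$$

Let $Q=\sum_w|a_w|-n$ be the number of moves of individual formworks along arcs. We have $Q\le LM$, and also $Q=\sum_w(|a_w|-1)+M-R$. By (5) and (6),

$$Q\le4\min(L,T)\,R.\tag{7}$$

### 4.2. Cutting by days

**Proposition 4.** *Every routing has an ordering with $J\le\lceil T/2\rceil R$. For each integer $\lambda\ge2$, it also has an ordering with*

$$J\le\left(\lceil T/\lambda\rceil+3\lambda^2L^{1-1/(\lambda-1)}\right)R.$$

**Proof.** Group the walls into $\lceil T/2\rceil$ blocks, each covering at most two consecutive days, and cut the routes between blocks. Then $s=\sum_S n_S$, where $S$ ranges over the blocks. The distinct segments of positive length are the arcs inside the blocks. Propositions 3 and 2 give

$$J\le\sum_S(n_S+M_S-|S|)\le\lceil T/2\rceil R.$$

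For the second claim, use $\lceil T/\lambda\rceil$ blocks of at most $\lambda$ consecutive days, and put $D=\lfloor L^{1/(\lambda-1)}\rfloor$. Cut the routes between blocks, and also after every wall with $\mathrm{out}(w)>D$. By (3) there are at most $R/D$ such walls. Proposition 2 gives

$$s-N\le\sum_S(n_S-|S|)+\frac{LR}{D}\le\lceil T/\lambda\rceil R+2L^{1-1/(\lambda-1)}R.$$

Every segment has at most $\lambda-1$ arcs. A segment with $\ell\ge1$ arcs is determined by its first arc and by $\ell-1$ further choices, each among at most $D$ arcs. Using (6),

$$\sum_{\sigma\in\mathcal S}\ell(\sigma)\le M\sum_{\ell=1}^{\lambda-1}\ell D^{\ell-1}\le2\lambda^2L^{1-1/(\lambda-1)}R.$$

Proposition 3 completes the proof. ■

### 4.3. Cutting by information

For long horizons, we cut each route at its own pace. A segment ends once about $h$ bits are needed to describe it, much as in a Tunstall code [9].

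**Proposition 5.** *For each integer $h\ge1$, every routing has an ordering with*

$$J\le\left(1+\frac Eh+\frac{4\min(L,T)}{h^2}+4h^42^h\right)R,\tag{8}$$

*where $E=L$. If $T\le L$, one may also take $E=4T\log(1+L/T)$.*

**Proof.** Give wall $w$ the weight $\log\mathrm{out}(w)$. The total weight of all routes is $H=\sum_w|a_w|\log\mathrm{out}(w)$. We first show that $H\le ER$.

For $E=L$ this follows from (3), because $\log x\le x-1$ for positive integers $x$. Now let $T\le L$. Only walls with $\mathrm{out}(w)\ge2$ contribute to $H$, and these have $|a_w|\ge2$. For such a wall, the inequality $\log y\le y$ with $y=\mathrm{out}(w)T/L$ gives

$$|a_w|\log\mathrm{out}(w)\le|a_w|\log\frac LT+T\,\mathrm{out}(w)\le2(|a_w|-1)\log\frac LT+2T(\mathrm{out}(w)-1).$$

By (5) and (3), $H\le2TR\log(2L/T)\le4TR\log(1+L/T)$.

Next, scan each route. Unless the route ends, cut after the current wall as soon as the current segment has weight at least $h$ or contains $h^2$ walls. There are at most $H/h$ cuts of the first kind. There are at most $Q/h^2$ of the second kind, since each wall of such a segment is followed by a move. As $n-N\le R$, we obtain

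$$s-N\le R+H/h+Q/h^2.$$

It remains to count the distinct segments. A segment $(w_0,\dots,w_\ell)$ satisfies $\ell<h^2$ and $\prod_{i<\ell}\mathrm{out}(w_i)<2^h$. Fix $w_0$ and $\ell\ge1$. Consider a random walk from $w_0$ that chooses uniformly among the $\mathrm{out}(w)$ exits of each wall, and stops if it chooses the end of a route. It follows any given segment with probability greater than $2^{-h}$. These events are disjoint, so at most $2^h$ segments have this start and this length.

At most $M$ walls start an arc, and there are fewer than $h^2$ possible lengths. Hence $\sum_{\sigma\in\mathcal S}\ell(\sigma)\le Mh^42^h$. Proposition 3, with (6) and (7), gives (8). ■

For large $L$, take $E=L$ and $h=\lfloor\log L-6\log\log L\rfloor$. All terms of (8) other than $L/h$ are then $O(L/\log^2L)$, so

$$\rho(\infty,L,\infty)\le(1+o(1))\frac{L}{\log L}.\tag{9}$$

Taking $h=1$ shows that $\rho(\infty,L,\infty)$ is finite for every $L$.

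## 5. Lower bounds

### 5.1. Checkpoints

The sites of this section use their whole stock every day, so each route contains one wall per day. Let $N_t$ be the number of walls on day $t$.

**Proposition 6.** *Consider a routing of such a site, and days $t_1<\dots<t_r$, called checkpoints. Suppose that for each $i<r$, no two formworks share a wall on every day of $[t_i,t_{i+1}]$. Then every ordering has $J\ge\sum_i(n-N_{t_i})$.*

**Proof.** There are $n-N_{t_i}$ adjacent pairs on day $t_i$. Follow each pair backwards as long as it is inherited. This leads to a junction between the same two formworks. By hypothesis, that junction is performed after day $t_{i-1}$ when $i>1$. So all the junctions obtained are distinct. ■

### 5.2. Sites with distinct formworks

**Proposition 7.** *Let $q\ge2$ and $\lambda\ge1$ be integers with $q^\lambda\ge L\ge2$. Then*

$$\rho(\infty,L,T)\ge\frac{\lceil T/\lambda\rceil}{1+(T-1)(q-1)/(L-1)}.$$

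**Proof.** Addition of $(1,\dots,1)$ partitions $\mathbb Z_q^{\lambda+1}$ into $q^\lambda$ orbits of size $q$. Choose $L$ orbits, and make each of their $qL$ vectors a family with one formwork.

On day $t$, form $q$ walls by grouping the vectors according to their coordinate of index $t\bmod(\lambda+1)$. Each wall contains one vector of each orbit, so it has size $L$. After day 1, each wall has at most $q$ incoming arcs and no new formwork. By (3),

$$R^*\le q(L-1)+(T-1)q(q-1).$$

Any $\lambda+1$ consecutive days examine every coordinate, and so separate any two formworks. Proposition 6, with checkpoints $1,\lambda+1,2\lambda+1,\dots$, gives $J^*\ge\lceil T/\lambda\rceil\,q(L-1)$. ■

### 5.3. Sites with few families

The next site alternately separates formworks of different families and formworks of the same family.

**Proposition 8.** *Let $\kappa,m,g,p\ge1$ and $q\ge2$ be integers with $q^g\ge\kappa$ and $\kappa m\ge2$. There is a site with $\kappa$ families, walls of size at most $\kappa m$ and $(4g+2)p$ days, such that*

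$$J^*\ge p\big((2\kappa-1)m-1\big),\qquad R^*\le\kappa m+p\big(2g(q-1)+m\big).$$

**Proof.** Name the families by distinct words of length $g$ over $q$ letters. Each family has $m$ formworks, so $n=\kappa m$. Every odd day has a single wall, which uses the whole stock. The even days follow the pattern *sweep, sweep, rainbow*, repeated $p$ times:

- A *sweep* occupies $g$ even days. On its $j$th day, the formworks are grouped into walls according to the $j$th letter of their family.
- A *rainbow* occupies one even day. It has $m$ walls, each needing one formwork of every family.

Take any routing and evaluate $\sum_w(\mathrm{in}(w)-1)$. Day 1 contributes $n-1$, and even days contribute nothing. An odd day contributes at most $q-1$ after a sweep day, and $m-1$ after a rainbow. This proves the bound on $R^*$.

In each repetition choose two checkpoints: the odd day between the two sweeps, and the rainbow day. The closed interval between two consecutive checkpoints contains a full sweep, which separates any two formworks of different families. It also contains a rainbow, which separates any two formworks of the same family. This holds for every routing, so Proposition 6 gives $J^*\ge p\big((n-1)+(n-m)\big)$. ■

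## 6. Worst-case results

### 6.1. Order of magnitude

Put $\Phi=T\log(1+L/T)/\log L$.

**Proposition 9.** *There is an absolute constant $C$ such that, for all integers $K,T\ge1$ and $L\ge2$,*

$$\frac{\min(K,\Phi)}{146}\le\rho(K,L,T)\le C\min(K,\Phi)\qquad\text{if }T\le L.$$

*For $T>L$ the same holds with $146$ replaced by $146/\ln2$.*

**Proof.** The function $\Phi$ increases with $T$ and satisfies $1\le\Phi\le2T$. It equals $L/\log L$ at $T=L$, and never exceeds this value by more than a factor $1/\ln2$.

*Upper bound.* Proposition 1 gives $\rho\le2K$, so we must show that $\rho=O(\Phi)$. Since $\rho$ is bounded for $L<16$, assume that $L\ge16$.

- If $T\le\sqrt L$, then $\Phi\ge T/2$, and Proposition 4 gives $\rho\le T$.
- If $T\ge L$, then $\Phi\ge L/\log L$, and (9) applies.
- If $\sqrt L<T<L$, then $\Phi\ge T/\log L\ge\sqrt L/\log L$. Use (8) with $h=\lfloor(\log L)/4\rfloor$ and $E=4T\log(1+L/T)$. The terms $E/h$ and $4T/h^2$ are $O(\Phi)$. The last term is $O(L^{1/4}\log^4L)$, which is also $O(\Phi)$.

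*Lower bound.* Since $\rho$ is nondecreasing in $T$, it suffices to treat $T\le L$, in which case $\Phi\le L$. Since $\rho\ge1$, we may also assume that $\Phi\ge18$. Apply Proposition 8 with

$$\kappa=\min(K,L),\quad m=\left\lfloor\frac L\kappa\right\rfloor,\quad q=\left\lceil1+\frac LT\right\rceil,\quad g=\left\lceil\frac{\log L}{\log q}\right\rceil,\quad p=\left\lfloor\frac T{4g+2}\right\rfloor.$$

Then $q^g\ge L\ge\kappa$, and $n=\kappa m$ lies between $L/2$ and $L$. Moreover $q\le3L/T$ and $g\le1+T/\Phi\le3T/\Phi$. It follows that $gq\le9L/\Phi$ and $p\ge\lfloor\Phi/18\rfloor\ge\Phi/36$.

The site has at most $T$ days, and $J^*\ge p(n-1)\ge pn/2$. Therefore

$$\frac{R^*}{J^*}\le2\left(\frac1p+\frac{2gq}n+\frac1\kappa\right)\le2\left(\frac{36}\Phi+\frac{36}\Phi+\frac1\kappa\right)\le\frac{146}{\min(K,\Phi)}.\qquad■$$

### 6.2. Exact constants

We write $x\ll y$ for $x/y\to0$. In parts (iii) and (iv) below, $L$ tends to infinity and the other parameters may depend on $L$.

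**Proposition 10.**

i. *For every $K\ge1$, $\rho(K,\infty,\infty)=2K-1$.*

ii. *For every $T\ge1$, $\rho(\infty,\infty,T)=\lceil T/2\rceil$.*

iii. *If $K\ll L/\log L$, then $\rho(K,L,\infty)\sim2K-1$. If $K\gg L/\log L$ or $K=\infty$, then $\rho(K,L,\infty)\sim L/\log L$.*

iv. *Fix an integer $\lambda\ge2$. If $L^{1-1/(\lambda-1)}\ll T\ll L^{1-1/\lambda}$, then $\rho(\infty,L,T)\sim T/\lambda$.*

**Proof.** The upper bounds are given by Propositions 1 and 4 and by (9).

In Proposition 8, take $q=2$ and $g=\lceil\log L\rceil$, and let $p$ tend to infinity. Whenever $\kappa\le K$ and $2\le\kappa m\le L$, we obtain

$$\rho(K,L,\infty)\ge\frac{(2\kappa-1)m-1}{m+2\lceil\log L\rceil}.\tag{10}$$

If $K\ll L/\log L$, take $\kappa=K$ and $m=\lfloor L/K\rfloor$. Then $m\gg\log L$, and the right-hand side of (10) is asymptotic to $2K-1$. With $K$ fixed, this also proves (i).

If $K\gg L/\log L$, take $m=\lceil L/K\rceil$ and $\kappa=\lfloor L/m\rfloor$, with $m=1$ when $K=\infty$. Then $m\ll\log L$ and $\kappa m\ge L-m$. The right-hand side of (10) is asymptotic to $L/\log L$, which completes (iii).

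Finally, apply Proposition 7 with $q=\lceil L^{1/\lambda}\rceil$. Its denominator tends to 1 when $T\ll L^{1-1/\lambda}$. This proves (iv). With $\lambda=2$ and $T$ fixed, it proves (ii). ■

## 7. Lossless orderings

### 7.1. Short walls

**Proposition 11.** *If every wall has at most three formworks, then every routing has a lossless ordering. This fails for walls of four formworks.*

**Proof.** Apply the normalization of Section 4.1. No bundle then has three formworks, since it would fill the walls at both ends of its arc. Each wall thus has at most one incoming bundle of size two and at most one outgoing bundle of size two. All other bundles are singletons.

Order the walls chronologically, always making the outgoing pair adjacent. This is immediate if there is no incoming pair. Otherwise keep the incoming pair in its previous order. If the outgoing pair is different, it consists of the third formwork and one member of the incoming pair. Attach the third formwork next to that member.

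For $L=4$, Proposition 7 with $q=\lambda=2$ and $T\to\infty$ gives $\rho(\infty,4,\infty)\ge3/2$. ■

### 7.2. Fixed routes

The COMPATIBILITY problem of [2] asks for a lossless ordering of one wall, when only the number of formworks of each family on each arc is prescribed. It is strongly NP-hard. The appendix of [2] solves it in polynomial time when the formworks of the wall are all distinguishable. We extend this polynomial case to a whole site, including the constraints that couple different walls.

NAME: LOSSLESS ORDERING

INSTANCE: A site and a routing, given by the route of each individual formwork.

QUESTION: Does this routing have an ordering with $J=R$?

We reduce it to the following problem, stated without the additional Q-constraints of [3].

NAME: SYNCHRONIZED PLANARITY

INSTANCE: A loop-free multigraph and a set of *pipes*. A pipe is a pair of vertices of equal degree, with a bijection between their incident edges. Each vertex belongs to at most one pipe.

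QUESTION: Is there a planar embedding in which, for every pipe, the bijection maps the clockwise order around one vertex to the counterclockwise order around the other?

Bläsius, Fink and Rutter [3] solve this problem in time quadratic in the number of edges.

**Proposition 12.** *LOSSLESS ORDERING can be decided in time $O\big((\sum_w|a_w|)^2\big)$.*

**Proof.** The formworks of wall $w$ are partitioned into $\mathrm{in}(w)$ *incoming groups*: the bundles of the entering arcs, and a singleton for each route starting at $w$. Define the *outgoing groups* symmetrically. Build a multigraph $G_w$ with one vertex per group, two *poles* $s_w$ and $t_w$, and the following edges:

- one edge per formwork, joining its incoming group to its outgoing group;
- a *pole edge* from $s_w$ to each incoming group, and from $t_w$ to each outgoing group;
- the edge $s_wt_w$.

Take the disjoint union of the graphs $G_w$. For each arc $u\to w$, put a pipe between the two vertices that represent its bundle in $G_u$ and $G_w$. Its bijection matches the two pole edges, and the two edges of each formwork. The instance has at most $4\sum_w|a_w|$ edges. We claim that a lossless ordering exists if and only if the required embedding exists.

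$\Rightarrow$: Draw the formworks of $w$ as vertical segments, in their left-to-right order. Every group is consecutive. We can therefore gather the lower ends into the incoming groups and then into $s_w$ without crossings, and do the same at the top. Draw $s_wt_w$ on the left.

Starting from the pole edge, the formworks of a group appear in left-to-right order when read clockwise at an incoming group, and counterclockwise at an outgoing group. Each bundle has the same order at both ends of its arc, so every pipe is satisfied.

$\Leftarrow$: In the embedding of $G_w$, contract all pole edges. This leaves two vertices joined by $|a_w|+1$ parallel edges. By planarity, the clockwise order around $s_w$ equals the counterclockwise order around $t_w$. Order the formworks of $w$ in this way, starting after the edge $s_wt_w$.

Contracting a pole edge replaces it, in the cyclic order around the pole, by the other edges of the group vertex in their cyclic order. Hence each incoming group is consecutive on $w$, in the clockwise order around its vertex read from the pole edge. Likewise each outgoing group is consecutive, in the counterclockwise order. The pipe of an arc makes these two orders of its bundle equal, so the ordering is lossless. ■

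Thus the hardness of recognizing a lossless relaxed solution comes from deciding which of several identical formworks follows which route. Proposition 12 does not address the minimization of $J$ when no lossless ordering exists.

## 8. Conclusion

We have determined the worst-case loss of $R$(FPP) within a constant factor for every number of families, wall size and horizon. For each of these parameters taken alone, we have also found the exact constant. The leading constant remains open where two regimes meet, for instance when $K$ is of order $L/\log L$, or at the steps of the staircase.

For a planner with a fixed catalogue of $K$ families, any relaxed solution can be realized within a factor $2K-1$, whatever the size of the site. The relaxation is exact when no wall has more than three formworks. This is consistent with the small gaps reported in [2], where walls average fewer than four formworks. On the other hand, the bounds of Section 5 apply to the integer optimum of $R$(FPP), so no inequality valid for that model can improve its worst case.

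## References

[1] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod and I. A. Faradzev. *On economical construction of the transitive closure of a directed graph*. Dokl. Akad. Nauk SSSR 194, 487–488, 1970.

[2] T. Benoist. *Towards optimal formwork pairing on construction sites*. RAIRO Operations Research 41(4), 381–398, 2007.

[3] T. Bläsius, S. D. Fink and I. Rutter. *Synchronized planarity with applications to constrained planarity problems*. arXiv:2007.15362, 2021.

[4] T. C. van Dijk, M. Fink, N. Fischer, F. Lipp, P. Markfelder, A. Ravsky, S. Suri and A. Wolff. *Block crossings in storyline visualizations*. arXiv:1609.00321, 2016.

[5] M. Fink and S. Pupyrev. *Ordering metro lines by block crossings*. arXiv:1305.0069, 2013.

[6] R. Fulek and C. D. Tóth. *Atomic embeddability, clustered planarity, and thickenability*. Journal of the ACM 69(2), 2022.

[7] C. H. Goldberg and D. B. West. *Bisection of circle colorings*. SIAM J. Algebraic Discrete Methods 6, 93–106, 1985.

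[8] O. B. Lupanov. *On rectifier and contact-rectifier circuits*. Dokl. Akad. Nauk SSSR 111, 1171–1174, 1956.

[9] B. P. Tunstall. *Synthesis of noiseless compression codes*. PhD thesis, Georgia Institute of Technology, 1967.
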